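# Lower Bounds on Cutting Plane Methods for Lyapunov Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Toh and Zhao solve a semidefinite feasibility problem of order $m$ with $O^*(m^3/\epsilon^2)$ cuts, where $\epsilon$ is the radius of a ball in the feasible set. Their motivating example is a large system of Lyapunov inequalities. We study how far any method, deterministic or randomized, can improve on this bound for such systems. For large $m$ and small $\epsilon$, we prove that the number of oracle calls needed is $\min\{m/\epsilon^2,\ m^2\ln(m/\epsilon)\}$ up to a factor $O(\ln^4 m)$, even if each call returns an entire violated matrix inequality. The factor is constant if $\ln m\ge C\ln^2(1/\epsilon)$, or if $\epsilon\le m^{-1/2-\nu}$ for a fixed $\nu>0$. We then measure accuracy by the slack $\delta$ in the decay rate, for data of norm at most one. With a separating hyperplane oracle, large $m$ and $\delta\le m^{-1/2}$, the optimal number of cuts is $\Theta(m^3\ln(1/\delta))$, although there are only $m(m+1)/2$ unknowns. For $\delta\le m^{-2-\nu}$ the same holds when the oracle returns an arbitrary violating state and its velocity.

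**Keywords:** Cutting plane methods, Lyapunov inequalities, oracle complexity, semidefinite feasibility.

**AMS subject classification:** 90C22, 90C60, 93D30

## 1 Introduction

### 1.1 Motivation

Consider the problem of finding a symmetric $m\times m$ matrix $Y$ such that

$$
Y\succ0,\qquad X_i^TY+YX_i\preceq\lambda Y,\quad i=1,\dots,k. \tag{1.1}
$$

A solution is a common quadratic Lyapunov function for the systems $\dot v=X_iv$, and $\lambda$ prescribes its decay rate [4]. When $k$ is large, the inequalities are generated only as they are violated. This example motivates the analytic center cutting plane method of Sun, Toh and Zhao [14]. Their method uses $O^*(m^3/\epsilon^2)$ cuts on any convex subset of $\{0\preceq Y\preceq I\}$ that contains a ball of radius $\epsilon$.

There are two reasons to expect that (1.1) is much easier than the general problem. First, an oracle that finds a violated $X_i$ can supply the whole matrix inequality, which amounts to infinitely many linear cuts. Multiple cuts were proposed in [14] and analyzed in [15], and semidefinite cuts were analyzed in [13]. Second, the solution set is special. Since $Y^{-1}$ solves the system with data $X_i^T$, the set is closed under harmonic as well as arithmetic means.

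We show that neither feature gives more than a polylogarithmic gain over the classical methods with one linear cut per call. For large $m$ and small $\epsilon$, the optimal number of calls to an oracle returning a whole inequality is as follows (Theorem 4.3). Here $\nu>0$ is fixed.

| Range | Lower bound | Upper bound |
|---|---|---|
| $\ln m\ge C\ln^2(1/\epsilon)$ | $\Omega(m/\epsilon^2)$ | $O(m/\epsilon^2)$ |
| $\epsilon\ge m^{-1/2}$ | $\Omega\big(m/(\epsilon^2\ln^3(1/\epsilon))\big)$ | $O(m/\epsilon^2)$ |
| $\epsilon\le m^{-1/2-\nu}$ | $\Omega(m^2\ln(1/\epsilon))$ | $O(m^2\ln(1/\epsilon))$ |

In the first range, the factor $m^3$ of [14] can thus be replaced by $m$ and by nothing smaller.

In control, a more natural parameter than $\epsilon$ is the amount $\delta$ by which $\lambda$ exceeds an attainable rate. Counting unknowns suggests that $O(m^2\ln(m/\delta))$ cuts should suffice when $\|X_i\|_2\le1$. This is false. With a separating hyperplane oracle, as in [14], the optimal number is $\Theta(m^3\ln(1/\delta))$ for large $m$ and $\delta\le m^{-1/2}$ (Theorem 5.5).

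Lower bounds for general convex problems go back to Nemirovsky and Yudin [11]. Braun, Guzmán and Pokutta [5] treat randomized methods, and Obozov and Gasnikov [12] give matching bounds for separation oracles in all dimensions. These results let the adversary choose general convex sets or functions, so they do not cover (1.1). For (1.1) itself, Liberzon and Tempo [9] analyze gradient methods that process one inequality at a time. Ahmadi and Jungers [1] bound from below the degree or number of pieces of a Lyapunov function. Berger and Sankaranarayanan [3] learn polyhedral Lyapunov functions from violating states. We know of no earlier matching oracle lower bounds for (1.1).

We borrow nested bisection from [11] and the mistake tree argument from Littlestone [10]. The new difficulty is that a Lyapunov inequality is curved. Using it directly in place of a linear cut gives only $\Omega(m/\epsilon)$. We overcome this with similarity transformations that magnify one entry of an unknown matrix while keeping its norm under control. One construction uses graphs of large girth and exponential weights in the manner of Combes and Thomas [6]. A second uses matrix weights and works on complete graphs.

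### 1.2 Notations and Assumptions

Let $\mathcal S^m$ be the space of symmetric $m\times m$ matrices, with $A\bullet Y=\operatorname{tr}(AY)$. We write $\|u\|$ for the Euclidean norm, $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\|u\|_Y=(u^TYu)^{1/2}$. Coordinate vectors are denoted by $e_i$. The letters $c,C,C_0,\dots$ denote positive absolute constants, and $c_\nu,C_\nu$ depend only on $\nu$. Put

$$
\Omega_0=\{Y\in\mathcal S^m:0\preceq Y\preceq I\},\qquad
\mathcal L(X)=\{Y\succ0: X^TY+YX\prec0\}.
$$

Let $\mathcal C$ be the solution cone of (1.1). An oracle receives $\hat Y\succ0$ and accepts it if $\hat Y\in\mathcal C$. Otherwise it answers in one of three ways.

- A **hyperplane oracle** returns $A\ne0$ with $A\bullet Y\le A\bullet\hat Y$ for all $Y\in\mathcal C$.
- A **state oracle** returns a pair $(v,X_iv)$ with $2v^T\hat YX_iv>\lambda v^T\hat Yv$.
- A **matrix oracle** returns one $X_i$ whose inequality is violated by $\hat Y$.

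A matrix answer yields a state answer $(v,w)$, which yields the hyperplane $A=vw^T+wv^T-\lambda vv^T$. Lower bounds for a later oracle in the list therefore hold for the earlier ones.

We work under one of two assumptions.

**A($\epsilon$):** $\mathcal C\cap\Omega_0$ contains a Frobenius ball of radius $\epsilon$.

**B($\delta$):** $\|X_i\|_2\le1$ for all $i$, and (1.1) is solvable with $\lambda-\delta$ in place of $\lambda$.

An *instance* is a system together with a fixed oracle. A *method* knows $m$, $\lambda$ and $\epsilon$ or $\delta$, and may use randomness and unlimited computation. It *uses $Q$ calls* if, on every instance satisfying the assumption, one of its first $Q$ queries is accepted with probability at least $1/2$.

Section 2 recalls the upper bounds and gives a counting lemma. Sections 3 and 4 treat A($\epsilon$), and Section 5 treats B($\delta$).

## 2 Upper bounds and a counting lemma

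The first lemma is classical. Put $U(m,\epsilon)=\min\{m/\epsilon^2,\ m^2\ln(m/\epsilon)\}$.

**Lemma 2.1** *Under A($\epsilon$), $O(U(m,\epsilon))$ calls to a hyperplane oracle suffice.*

**Proof.** Let $Y^\epsilon$ be the center of the ball, so that $\|Y^\epsilon-I/2\|_F^2\le m/4$. Start at $I/2$ and replace a rejected $Y$ by $Y-\epsilon A$, where the cut is scaled to $\|A\|_F=1$. If $Y\not\succ0$, use $A=-vv^T$ for a unit vector with $v^TYv\le0$. Since $A\bullet(Y-Y^\epsilon)\ge\epsilon$, each step lowers $\|Y-Y^\epsilon\|_F^2$ by at least $\epsilon^2$. This gives the first bound.

For the second, query the center of gravity of the part of $\Omega_0$ that satisfies all cuts so far. Each cut removes a fixed fraction of its volume [8]. The volume of $\Omega_0$ is at most $(\sqrt m/\epsilon)^{m(m+1)/2}$ times that of the ball. $\square$

Our hard instances hide a sign vector that must be learned in order.

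**Definition 2.2** *A **test family of depth $N$** consists of a set $\Sigma\subset\{\pm1\}^N$, an instance for each $\sigma\in\Sigma$, and sets $\mathcal P(\sigma_1,\dots,\sigma_t)\subset\mathcal S^m$ for $1\le t\le N$. All the instances have the same $m$ and $\lambda$. A query passes test $t$ if it belongs to $\mathcal P(\sigma_1,\dots,\sigma_t)$. We require that:*

*(i) $\mathcal P(\sigma_1,\dots,\sigma_{t-1},1)$ and $\mathcal P(\sigma_1,\dots,\sigma_{t-1},-1)$ are disjoint;*

*(ii) a query whose first failed test is $t$ is rejected, with an answer that depends only on the query and on $\sigma_1,\dots,\sigma_t$;*

*(iii) $|\Sigma|\ge4\exp(-N/8)\,2^N$.*

**Lemma 2.3** *For every method, some instance in a test family of depth $N$ is solved within $N/4$ calls with probability at most $1/4$.*

**Proof.** Fix the random choices of the method, and let $\sigma$ be solved within $N/4$ calls. An accepted query passes all tests. For each $t$, consider the first query that passes tests $1,\dots,t-1$. Let $g_t$ be the sign $s$ for which this query lies in $\mathcal P(\sigma_1,\dots,\sigma_{t-1},s)$, and let $g_t=1$ if there is none. By (i), $g_t$ is well defined. By (ii), it depends only on $\sigma_1,\dots,\sigma_{t-1}$.

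It follows that the set $\{t:g_t\ne\sigma_t\}$ determines $\sigma$. Each element of this set is the first failed test of some query, so it has at most $N/4$ elements. By Hoeffding's inequality, the number of such $\sigma$ is at most

$$
\sum_{j\le N/4}\binom Nj\le\exp(-N/8)\,2^N\le|\Sigma|/4 .
$$

Now average over the random choices. $\square$

Signs will be stored as ternary digits. Given signs $s_1,\dots,s_b$, let $x=2\sum_{l=1}^b s_l3^{-l}$, and let $x^{(l)}$ be the same sum restricted to its first $l-1$ terms. Then

$$
|x|\le1,\qquad |x^{(l)}|\le1,\qquad 3^{-l}\le s_l\,(x-x^{(l)})\le3^{1-l}. \tag{2.1}
$$

## 3 Lyapunov inequalities that act as linear cuts

We first construct a Lyapunov inequality that compares one entry of $G^{-1}YG$ with a threshold $\zeta$, up to a quadratic error.

**Lemma 3.1** *Let $G$ be invertible, let $p,q$ be orthonormal, and let $|\zeta|\le\theta\le1/6$ with $\theta>0$. For $s=\pm1$ define*

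$$
B_s=I-pp^T+s\,(qp^T-pq^T-\zeta pp^T),\qquad X_s=-GB_sG^T .
$$

*(a) The sets $\mathcal L(X_1)$ and $\mathcal L(X_{-1})$ are disjoint.*

*(b) Let $Y\in\mathcal S^m$ and $G^{-1}YG=I+E$. If $\|E\|_2\le\theta$ and $s(p^TEq-\zeta)\ge20\theta^2$, then $Y\in\mathcal L(X_s)$ and the eigenvalues of $Y$ lie in $[5/6,7/6]$.*

**Proof.** For $v=G^{-T}u$ we have

$$
-v^TYX_sv=u^T(G^{-1}YG)B_su. \tag{3.1}
$$

Since $B_sp=s(q-\zeta p)$, the value of (3.1) at $u=p$ changes sign with $s$. This proves (a).

In (b), $Y$ is similar to $I+E$, which gives the eigenvalue bounds. Write $u=\alpha p+w$ with $w\perp p$. Then

$$
p^TB_sw+w^TB_sp=0,\qquad w^TB_sw=\|w\|^2,\qquad \|B_s\|_2\le3,
$$

and

$$
p^T(I+E)B_sp=s(p^TEq-\zeta)-s\zeta\,p^TEp\ge19\theta^2 .
$$

Hence (3.1) is at least $19\theta^2\alpha^2-6\theta|\alpha|\,\|w\|+\frac12\|w\|^2$. This is positive for $u\ne0$, because $19/2>9$. $\square$

With $G=I$, the tested entry must exceed the *square* of the norm of $Y-I$. We want to test far smaller entries, and we shall choose $G$ to magnify them. The matrix $G$ must not depend on the hidden signs, since the oracle discloses $X_s$.

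Call a graph $H$ *admissible* if it is a disjoint union of copies of one $d$-regular graph with at most $\exp(d)$ vertices, where $d\ge8$. Let $\mathcal E$ be its edge set. For $x\in\mathbb R^{\mathcal E}$, let $M(x)$ be the symmetric adjacency matrix with weights $x$.

We use the following case of [2, Theorem 1.1 and Corollary 3.2]. If the edge weights of a $d$-regular graph on $n$ vertices are independent, symmetrically distributed and in $[-1,1]$, then the expected spectral norm of the weighted adjacency matrix is at most $C(\sqrt d+\sqrt{\ln n})$. Put $C_0=4C$, and call $x$ *good* if

$$
\|x\|_\infty\le1,\qquad \|M(x)\|_2\le C_0\sqrt d .
$$

Suppose an admissible graph consists of $r$ copies. By Markov's inequality on each copy and independence, such a random $x$ is good with probability at least $2^{-r}$.

**Definition 3.2** *Let $K,\rho,\chi\ge1$. A **$(K,\rho,\chi)$-amplifier** for $H$ is a linear map $\Delta:\mathbb R^{\mathcal E}\to\mathcal S^m$ with the following property. For each edge $ij$ there are an invertible $G$ and orthonormal $p,q$ such that, for all good $x$,*

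$$
p^TG^{-1}\Delta(x)Gq=Kx_{ij},\qquad
\|G^{-1}\Delta(x)G\|_2\le\rho K,\qquad
\|G\|_2\|G^{-1}\|_2\le\chi K .
$$

**Lemma 3.3** *Suppose an admissible graph has a $(K,\rho,\chi)$-amplifier in $\mathcal S^m$, and $b\ge1$ is an integer with*

$$
640\,\rho^2\chi K\,9^b\epsilon\le1. \tag{3.2}
$$

*Then under A($\epsilon$) every method uses more than $b|\mathcal E|/4$ calls to a matrix oracle.*

**Proof.** Take $N=b|\mathcal E|$ signs $\sigma_{ij,l}$, ordered by increasing $l$. Let $x_{ij}$ have the ternary digits $\sigma_{ij,1},\dots,\sigma_{ij,b}$, and let $\Sigma$ be the set of $\sigma$ for which $x$ is good. Each of the $r$ copies has at least 36 edges. Hence $|\Sigma|2^{-N}\ge2^{-r}\ge4\exp(-N/8)$.

Put $\gamma=3^{-b}/(160\rho^2)$ and $\theta=2\rho\gamma$. For the index $t=(ij,l)$, let $X^t$ be the matrix of Lemma 3.1 formed from the $G,p,q$ of the edge $ij$, with

$$
s=\sigma_{ij,l},\qquad \zeta=\gamma x_{ij}^{(l)} .
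$$

Test $t$ is the set $\mathcal L(X^t)$. The threshold $\zeta$ depends only on earlier signs, so Lemma 3.1(a) gives condition (i) of Definition 2.2.

Next we find a ball that passes all tests. Let $\sigma\in\Sigma$ and

$$
Y=\tfrac12\Big(I+\tfrac\gamma K\Delta(x)\Big)+D,\qquad D\in\mathcal S^m,\quad\|D\|_F\le\epsilon .
$$

Then $G^{-1}(2Y)G=I+E$, where $E=\frac\gamma KG^{-1}\Delta(x)G+2G^{-1}DG$. By (3.2), the last term has norm at most $2\chi K\epsilon\le\gamma3^{-b}/2$. Therefore $\|E\|_2\le\theta$, and by (2.1),

$$
s(p^TEq-\zeta)\ge\gamma3^{-l}-\gamma3^{-b}/2\ge\gamma3^{-b}/2=20\theta^2 .
$$

Lemma 3.1(b), applied to $2Y$, shows that $Y\in\mathcal L(X^t)$ and $I/4\preceq Y\preceq I$.

These balls are compact and finite in number. So there is one $\eta>0$ such that $(X^t)^TY+YX^t\preceq-2\eta Y$ for every $\sigma\in\Sigma$, every $t$, and every $Y$ in the ball of $\sigma$.

The instance for $\sigma$ has $\lambda=0$ and the matrices $X^t+\eta I$, so it satisfies A($\epsilon$). A query that fails test $t$ violates the $t$th inequality. The oracle returns the matrix of the first failed test, and gives any valid answer if no test fails. Thus (ii) holds and Lemma 2.3 applies. $\square$

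**Remark.** The choice $\Delta=M$, $G=I$ has $K=1$ and $\rho=O(\sqrt d)$. Condition (3.2) then allows $d$ of order $1/\epsilon$, which gives only $\Omega(m/\epsilon)$ for $m\ge1/\epsilon$. The next section raises $d$ to about $1/\epsilon^2$.

## 4 Construction of amplifiers and complexity in terms of the radius

In both constructions, $\Delta$ is extended by zero and $G$ by the identity on unused coordinates.

**Lemma 4.1** *Let $H$ be admissible, with at most $m$ vertices and girth at least $J+1$, and let $K=2^J\ge\sqrt d$. Then $H$ has a $(K,C_1,1)$-amplifier in $\mathcal S^m$.*

**Proof.** Take $\Delta=M$. Given an edge $ij$, let $h(u)$ be the smaller of $J$ and the distance from $i$ to $u$ in the graph without that edge. Then $h(i)=0$, and $h(j)=J$ by the girth condition. Put

$$
G=\operatorname{diag}(2^{h(u)}),\qquad p=e_i,\qquad q=e_j .
$$

The first and third conditions of Definition 3.2 are immediate.

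Let $M'$ be $M(x)$ with the two entries of the edge $ij$ set to zero, so that $\|M'\|_2\le C_0K+1$. Along every other edge, $h$ changes by at most one. Hence $M'$ is block tridiagonal with respect to the level sets of $h$. Each of its three block diagonals has norm at most $\|M'\|_2$, and conjugation by $G$ multiplies them by $1/2$, $1$ and $2$. The edge $ij$ contributes a matrix of norm at most $K$. Thus

$$
\|G^{-1}M(x)G\|_2\le\tfrac72(C_0K+1)+K\le C_1K.\qquad\square
$$

Scalar weights cannot do this when the edge lies on short cycles. For dense graphs we replace each entry by a block and use matrix weights.

**Lemma 4.2** *Let $J\ge2$ be even, $\beta\ge2$ and $K=\beta^{J-1}\ge\sqrt d$. Every admissible graph of degree $d$ with at most $m/J$ vertices has a $(K,C_2\beta^3,4J)$-amplifier in $\mathcal S^m$.*

**Proof.** Let $P$ be the adjacency matrix of the path on $J$ vertices. Since $J$ is even, $P$ is invertible. For $r\le r'$, the entry $(P^{-1})_{rr'}$ is $(-1)^{(r'-r-1)/2}$ if $r$ is odd and $r'$ is even, and is zero otherwise. Put

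$$
W=\operatorname{diag}(1,\beta,\dots,\beta^{J-1}),\qquad \tilde P=W^{-1}PW .
$$

The matrix $P$ is tridiagonal, the entries of $P^{-1}$ are at most one in absolute value, and $\sum_{r\ge0}\beta^{-2r}\le4/3$. Therefore

$$
\|\tilde P\|_2\le2\beta,\qquad (\tilde P^{-1})_{1J}=\pm K,\qquad \|\tilde P^{-1}\|_F\le\tfrac43K. \tag{4.1}
$$

Take $\Delta(x)=M(x)\otimes P$. Given an edge $ij$, put $h(i)=1$, $h(j)=-1$, and $h(u)=0$ at all other vertices. Let $G$ be block diagonal with blocks $P^{h(u)}W$. The $(u,v)$ block of $G^{-1}\Delta(x)G$ is

$$
M(x)_{uv}\,\tilde P^{\,1-h(u)+h(v)} .
$$

The exponent is $-1$ for $(u,v)=(i,j)$ and lies in $\{0,1,2,3\}$ for every other pair. By (4.1), the first condition of Definition 3.2 holds with $p=e_i\otimes e_1$ and $q=\pm e_j\otimes e_J$.

Split the matrix into nine parts according to the value of $(h(u),h(v))$. Each part is the Kronecker product of a submatrix of $M(x)$ with one power of $\tilde P$. Hence

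$$
\|G^{-1}\Delta(x)G\|_2\le8(2\beta)^3C_0\sqrt d+\tfrac43K\le C_2\beta^3K .
$$

Finally, $\|P\|_2\le2$, $\|P^{-1}W\|_F\le2\sqrt J\,K$ and $\|W^{-1}P^{-1}\|_F\le2\sqrt J$. So $\|G\|_2\le2\sqrt J\,K$ and $\|G^{-1}\|_2\le2\sqrt J$. $\square$

We can now prove the first main result.

**Theorem 4.3** *There are $c,C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Suppose a method uses $Q$ calls to a matrix oracle under A($\epsilon$).*

*(a) If $\ln m\ge C\ln^2(1/\epsilon)$, then $Q\ge c\,m/\epsilon^2$.*

*(b) If $\epsilon\ge m^{-1/2}$, then $Q\ge c\,m/(\epsilon^2\ln^3(1/\epsilon))$.*

*(c) If $\nu>0$, $m\ge m_0(\nu)$ and $\epsilon\le m^{-1/2-\nu}$, then $Q\ge c_\nu\,m^2\ln(1/\epsilon)$.*

*In particular, $Q\ge c\,U(m,\epsilon)/\ln^4m$ for all sufficiently large $m$ and all $\epsilon\le\epsilon_0$. In cases (a) and (c), Lemma 2.1 is optimal up to a constant factor, which depends on $\nu$ in case (c).*

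**Proof.** (a) Let $J$ be the largest integer for which (3.2) holds with $K=2^J$, $\rho=C_1$ and $\chi=b=1$. Then $K=\Theta(1/\epsilon)$, and $J\ge2$ if $\epsilon_0$ is small. Put $d=K^2$.

By Erdős and Sachs [7], for all $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ with at most $d^g$ vertices. Take $g=J+1$. Then $d^g\le\exp(d)$, and $d^g\le m$ if $C$ is large. Let $H$ consist of as many copies as fit in $m$ vertices. It has at least $md/4$ edges. Apply Lemmas 4.1 and 3.3.

(b) Use Lemma 4.2 with $\beta=2$ and $b=1$. Condition (3.2) reads $C_3J2^J\epsilon\le1$, with $C_3\ge1$. Take the largest even $J$ that satisfies it, and put $d=K^2$. For small $\epsilon_0$,

$$
4\le J\le\log_2(1/\epsilon),\qquad K=\Omega\big(1/(J\epsilon)\big),\qquad J(d+1)\le\epsilon^{-2}\le m .
$$

Let $H$ consist of $\lfloor m/(J(d+1))\rfloor$ complete graphs on $d+1$ vertices. It has at least $md/(4J)=\Omega(m/(J^3\epsilon^2))$ edges. Apply Lemma 3.3.

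(c) Fix an even $J$ with $3/(J-1)\le\nu/2$. Let $H$ be the complete graph on $\lfloor m/J\rfloor$ vertices, and put $K=\sqrt m$ and $\beta=K^{1/(J-1)}$. For large $m$, Lemma 4.2 applies. Since $\beta^6\le m^{\nu/2}$,

$$
640\rho^2\chi K\epsilon\le C_\nu m^{(1+\nu)/2}\epsilon\le C_\nu\,\epsilon^{\nu/(1+2\nu)} .
$$

So (3.2) holds with an integer $b\ge c_\nu\ln(1/\epsilon)$. The graph has $\Omega(m^2/J^2)$ edges, and Lemma 3.3 gives (c).

For the bound $cU/\ln^4m$, use (b) if $\epsilon\ge m^{-1/2}$, and (c) with $\nu=1/2$ if $\epsilon\le1/m$. In the remaining range $U\le2m^2\ln m$. There A($m^{-1/2}$) implies A($\epsilon$), so (b) gives $Q=\Omega(m^2/\ln^3m)$. $\square$

**Remarks.** The balls in the hard instances lie in $\{I/4\preceq Y\preceq I\}$, so the difficulty does not come from ill-conditioned solutions.

For methods whose queries lie in this set, the theorem also holds when the oracle returns a *most violated* inequality, measured by the largest eigenvalue of $X_i^T\hat Y+\hat YX_i$. In Lemma 3.3, multiply the $t$th matrix by $\alpha_t>0$. Failing test $t$ produces a violation of at least $\alpha_t\eta/2$. This exceeds all later violations if the $\alpha_t$ decrease fast enough. With ties broken by index, condition (ii) of Definition 2.2 still holds.

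## 5 Complexity in terms of the decay rate

We begin with the upper bound. Its proof closes large gaps in a diagonal scaling, a familiar device in matrix scaling.

**Lemma 5.1** *Let $m\ge2$ and $\delta\le1$. Under B($\delta$), $O(m^3\ln(m/\delta))$ calls to a hyperplane oracle suffice.*

**Proof.** If $\lambda\ge2$, then $I$ is a solution, and solvability forces $\lambda\ge-2$. After replacing $X_i$ by $X_i-\lambda I/2$, we may therefore assume that $\lambda=0$ and $\|X_i\|_2\le2$.

Let $Y^*\succ0$ satisfy $X_i^TY^*+Y^*X_i\preceq-\delta Y^*$ for all $i$. In a suitable orthonormal basis, $Y^*=\operatorname{diag}(y_1,\dots,y_m)$ with $y_1\le\dots\le y_m$. Put $\Lambda=(8m/\delta)^2$, and define $Y'=\operatorname{diag}(y'_a)$ by

$$
y_1'=y_1,\qquad y'_{a+1}/y'_a=\min\{y_{a+1}/y_a,\ \Lambda\}.
$$

The numbers $t_a=(y'_a/y_a)^{1/2}$ are nonincreasing. The matrix $\Theta$ with entries $\min\{t_a^2,t_b^2\}/(t_at_b)$ is positive semidefinite and has unit diagonal.

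Fix $i$, and let $S=(Y^*)^{1/2}X_i(Y^*)^{-1/2}$ and $S'=(Y')^{1/2}X_i(Y')^{-1/2}$. Since $S+S^T\preceq-\delta I$, the Schur product theorem gives $\Theta\circ(S+S^T)\preceq-\delta I$.

We compare $S'$ with $\Theta\circ S$, using $S'_{ab}=(t_a/t_b)S_{ab}$. If $t_a\le t_b$, the two entries agree. If $t_a>t_b$, then $a<b$ and a shortened gap lies between them. In that case $y'_b\ge\Lambda y'_a$, so

$$
|S'_{ab}-\Theta_{ab}S_{ab}|=(1-\Theta_{ab}^2)|S'_{ab}|\le2\Lambda^{-1/2}=\delta/(4m).
$$

Thus $\|S'-\Theta\circ S\|_2\le\delta/4$, and $X_i^TY'+Y'X_i\preceq-\frac\delta2Y'$.

Scale $Y'$ to have norm $1/2$. Then $Y'\succeq\frac12\Lambda^{1-m}I$, and the ball of radius $\delta\Lambda^{1-m}/16$ about $Y'$ lies in $\mathcal C\cap\Omega_0$. Apply Lemma 2.1. $\square$

For the lower bounds we fix $\lambda=-\delta$. The next lemma uses the Cayley transform to turn a comparison of two lengths into a Lyapunov inequality.

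Given $Y^*\succ0$ and $L\ge1$, call $(a,a')$ an *$L$-pair* if there are a vector $f$ and a number $\kappa\ge12L\delta$ such that

$$
f^Ta=1,\quad f^Ta'=0,\quad \|f\|\,\|a'\|\le L,\quad
(f^Tu)^2\|a'\|_{Y^*}^2\le(1-\kappa)\|u\|_{Y^*}^2\ \text{ for all }u .
$$

We say that $Y$ *respects* the pair if $\|a'\|_Y<\|a\|_Y$.

**Lemma 5.2** *For an $L$-pair, let $X=(2a'f^T-I)/(3L)$. Then $\|X\|_2\le1$ and $X^TY^*+Y^*X\preceq(\lambda-\delta)Y^*$. If $Y\succ0$ does not respect the pair, then $v=a+a'$ is a violating state for $X$ at $Y$, with velocity $Xv=(a'-a)/(3L)$.*

**Proof.** The norm bound is clear. Put $F=a'f^T$. Since $F^2=0$, every vector has the form $v=(I+F)u$, and then $Xv=(F-I)u/(3L)$. For every $Y\succ0$,

$$
2v^TYXv=\tfrac2{3L}\big(\|Fu\|_Y^2-\|u\|_Y^2\big).
$$

For $Y=Y^*$ we have $\|v\|_{Y^*}\le2\|u\|_{Y^*}$, so the right side is at most $-\frac{\kappa}{6L}\|v\|_{Y^*}^2\le-2\delta\|v\|_{Y^*}^2$. If $Y$ does not respect the pair, take $u=a$. The right side is then nonnegative, whereas $\lambda v^TYv<0$. $\square$

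Thus a system built from pairs for one $Y^*$ satisfies B($\delta$), and all its solutions respect those pairs. The state and velocity in the lemma do not involve $f$, which may therefore depend on hidden signs.

Both lower bounds use the following construction. Put $n=\lfloor m/3\rfloor$ and write

$$
u=(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{m-2n}.
$$

Let $\mathbf y_1,\dots,\mathbf y_n$ and $\mathbf z_0,\mathbf z_1,\dots$ be the coordinate vectors of the last two factors. Take $N=dnb$ signs $\sigma_{ijl}$, with $i\le d\le n$, $j\le n$ and $l\le b$, ordered by increasing $l$. Let $\Sigma=\{\pm1\}^N$. Define an $n\times n$ matrix $M$ by

$$
M_{ij}=\frac2n\sum_{l=1}^b\sigma_{ijl}3^{-l}\quad(i\le d),\qquad M_{ij}=0\quad(i>d).
$$

Then $\|M\|_2\le1$. For parameters $\beta,\mu\in(0,1)$ and a sufficiently small $\xi>0$, define $Y^*$ by

$$
\|u\|_{Y^*}^2=\xi\|x\|^2+\|y-Mx\|^2+\sum_{r\ge0}(1-\mu)^r\beta^{2r}z_r^2. \tag{5.1}
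$$

If $\beta\mu\ge12\delta$, then

$$
(\beta\mathbf z_r,\ \mathbf z_{r+1}),\qquad 0\le r\le n-2, \tag{5.2}
$$

are $(1/\beta)$-pairs, with $f=\mathbf z_r/\beta$ and $\kappa=\mu$. Any $Y$ that respects them satisfies

$$
\|\mathbf z_r\|_Y\le\beta^r\|\mathbf z_0\|_Y,\qquad 0\le r\le n-1. \tag{5.3}
$$

This chain supplies $n$ length scales, and a method will have to learn $M$ down through a fixed fraction of them. This is the source of the extra factor $m$.

For the index $(i,j,l)$, put $s=\sigma_{ijl}$. Let $\hat M$ be $M$ with every entry truncated after $l-1$ digits, and let $R=M-\hat M$. The matrix $\hat M$ depends only on earlier signs. By (2.1),

$$
sR_{ij}\ge3^{-l}/n,\qquad \|Re_j\|\le3^{1-l}\sqrt d/n. \tag{5.4}
$$

**Lemma 5.3** *Let $m\ge48$ and $\delta\le1/72$. Under B($\delta$), every method uses at least $c\,m^2\min\{m,\delta^{-2}\}\ln(1/\delta)$ calls to a hyperplane oracle.*

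**Proof.** Choose

$$
\beta=24\delta,\quad \mu=\tfrac12,\quad d=\min\{n,\lfloor(72\delta)^{-2}\rfloor\},\quad b=\lfloor\tfrac n2\log_3(1/\beta)\rfloor,\quad \omega=\frac1{3\sqrt d}.
$$

Then $\omega\ge\beta$. Besides (5.2), the system contains three kinds of $2$-pairs.

1. For each $i$, the pair $(\mathbf y_i,\mathbf z_0/2)$. Here $f^Tu=(y-Mx)_i$ and $\kappa=1/2$.

2. For each $j$, the pair $(\mathbf z_{n-1},p_j^*)$, where $p_j^*=(e_j,Me_j,0)$. Here $f=\mathbf z_{n-1}$. Since $\|p_j^*\|^2_{Y^*}=\xi$, we may take $\kappa=1/2$ for small $\xi$.

3. For each $(i,j,l)$, the pair $(a,\sqrt{1+\omega}\,\bar a)$, where
$$
w=(0,Re_j,0)/\|Re_j\|,\qquad a=s\mathbf y_i+w,\qquad \bar a=s\mathbf y_i-w .
$$
We have $a\perp\bar a$, and $s\mathbf y_i^Tw\ge\omega$ by (5.4). Hence $(1+\omega)\|\bar a\|^2\le(1-\omega)\|a\|^2$. So we may take $f^Tu=a^T(0,y-Mx,0)/\|a\|^2$ and $\kappa=\omega$.

Let $Y$ be any solution. The first two kinds and (5.3) give

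$$
\|p_j^*\|_Y\le2\beta^{n-1}\|\mathbf y_i\|_Y .
$$

The third kind gives $\|\mathbf y_i\|_Y\le\frac12(\|a\|_Y+\|\bar a\|_Y)\le\|a\|_Y$, and

$$
4s\,\mathbf y_i^TYw=\|a\|_Y^2-\|\bar a\|_Y^2\ge\tfrac\omega2\|a\|_Y^2\ge\tfrac\beta2\|\mathbf y_i\|_Y^2 .
$$

Put $p=(e_j,\hat Me_j,0)=p_j^*-\|Re_j\|\,w$. Since $\|Re_j\|\ge3^{-b}/n\ge\beta^{n/2}/n$,

$$
s\,\mathbf y_i^TYp\le\Big(2\beta^{n-1}-\frac{\beta^{1+n/2}}{8n}\Big)\|\mathbf y_i\|_Y^2<0 .
$$

The last inequality uses $\beta\le1/3$ and $n\ge16$.

Let test $(i,j,l)$ be the set $\{Y:s\,\mathbf y_i^TYp<0\}$, which therefore contains $\mathcal C$. At the first failed test, the oracle returns the valid cut $A=s(\mathbf y_ip^T+p\mathbf y_i^T)$. If no test fails, it gives any valid answer. Since $p$ depends only on earlier signs, this is a test family of depth $dnb$. Apply Lemma 2.3. $\square$

Each cut in this proof is a consequence of many inequalities. A state oracle must exhibit the violation of a single one, which requires a more accurate chain.

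**Lemma 5.4** *Let $m\ge48$ and $\delta\le1/(72m^2)$. Under B($\delta$), every method uses at least $c\,m^3\ln(1/(m^2\delta))$ calls to a state oracle.*

**Proof.** Let $g$ be the largest integer with $27^{-g}\ge24n^2\delta$. Then $g\ge1$ and $g=\Omega(\ln(1/(m^2\delta)))$. Choose

$$
\beta=3^{-g},\qquad \omega=\beta^2/n,\qquad \mu=\omega/(2n),\qquad d=n,\qquad b=ng,
$$

so that $\beta\mu\ge12\delta$. For the index $(i,j,l)$, define $r\in\{0,\dots,n-1\}$ by $rg<l\le(r+1)g$, and put

$$
\tau=\beta^{r-1},\qquad p=(e_j,\ \hat Me_j+\tau e_i,\ 0).
$$

By (5.4), $sR_{ij}\ge\tau\omega$ and $\|Re_j\|^2\le\tau^2\omega$. The system consists of (5.2) and one more $(1/\beta)$-pair for each index, always with $\kappa=\mu$.

If $s=1$, use $(\mathbf z_r/\beta,\ p)$ with $f=\beta\mathbf z_r$. Here $\|f\|\|p\|\le\beta(2+\tau)\le2\le1/\beta$. For small $\xi$,

$$
\|p\|_{Y^*}^2=\xi+\tau^2-2\tau R_{ij}+\|Re_j\|^2\le\tau^2(1-\omega/2)\le\tau^2(1-\mu)^{r+1}.
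$$

Hence $(f^Tu)^2\|p\|^2_{Y^*}\le(1-\mu)^{r+1}\beta^{2r}z_r^2\le(1-\mu)\|u\|_{Y^*}^2$.

If $s=-1$, use $(p,\ \tau\mathbf z_0)$ with $f^Tu=(y-Mx)_i/(\tau-R_{ij})$. Since $\tau-R_{ij}\ge\tau(1+\omega)$, we have $\tau\|f\|\le2$ and

$$
(f^Tu)^2\tau^2\le(1+\omega)^{-2}\|y-Mx\|^2\le(1-\mu)\|u\|_{Y^*}^2 .
$$

A query $Y$ passes test $(i,j,l)$ if it respects both (5.2) and the pair of this index. By (5.3), passing with $s=1$ implies $\|p\|_Y<\tau\|\mathbf z_0\|_Y$. Passing with $s=-1$ implies the opposite strict inequality. The two sets are therefore disjoint.

At the first failed test, the oracle takes the first pair of that test which is not respected. It returns the state and velocity of Lemma 5.2 with $L=1/\beta$. This answer depends only on the query, the index, $\hat M$ and $s$. If no test fails, it gives any valid answer. We obtain a test family of depth $n^3g$, and Lemma 2.3 applies. $\square$

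**Theorem 5.5** *Under B($\delta$), the optimal number of oracle calls is $\Theta(m^3\ln(1/\delta))$ in each of the following cases:*

*(a) a hyperplane oracle, $m$ sufficiently large and $\delta\le m^{-1/2}$;*

*(b) a state oracle, $m\ge m_0(\nu)$ and $\delta\le m^{-2-\nu}$, where $\nu>0$ is fixed and the constants depend on $\nu$.*

**Proof.** In both cases $\ln(m/\delta)\le3\ln(1/\delta)$, so Lemma 5.1 gives the upper bound. The lower bound in (a) is Lemma 5.3. The lower bound in (b) follows from Lemma 5.4, because $\ln(1/(m^2\delta))\ge\frac\nu{2+\nu}\ln(1/\delta)$. $\square$

## Conclusions

For large $m$ and small inner radius $\epsilon$, Lyapunov systems need as many oracle calls as general semidefinite feasibility problems, up to a factor $O(\ln^4m)$. This remains true when each call returns a whole violated inequality. It therefore limits every scheme that derives multiple or semidefinite cuts from one such inequality per call. When accuracy is measured in the decay rate, cubic growth in $m$ is necessary and sufficient in the ranges of Theorem 5.5. These bounds concern all methods, and they do not determine the worst case of the particular algorithm in [14].

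Two questions are left open. The first is whether the logarithmic gap between cases (a) and (c) of Theorem 4.3 is real. The second is whether the cubic bound under B($\delta$) survives for a matrix oracle, or for a state oracle required to return an eigenvector of the violated inequality.
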